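\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pscal}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title{A short proof of the Pick and Freeze central limit theorem for functional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=f(X_1,\ldots,X_p)$ be a function of independent inputs with values in a separable Hilbert space. Gamboa, Janon, Klein and Lagnoux estimate the Sobol indices of $Y$ from the first $m(N)$ coordinates of a Pick and Freeze sample of size $N$, and state a central limit theorem for this estimator. We derive the theorem from one bound on an expectation and the classical limit theorems for real i.i.d.\ variables. The limiting variance is explicit and no upper bound on $m(N)$ is needed. We also show that the fourth moment hypothesis of the original statement is too weak, and we replace it by a necessary and sufficient condition. The proof thus covers every case in which the original conclusion is true.
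\end{abstract}

\noindent\textbf{Keywords:} Sobol indices, functional output, Pick and Freeze method, truncation, central limit theorem.\\
\textbf{Mathematics Subject Classification.} 62G05, 62G20, 60F05

\tableofcontents

\section{Introduction}

When the inputs of a numerical model are uncertain, one wants to know which of them are responsible for the variability of the output. The \emph{Sobol index} \cite{sobol} of a group of inputs is the share of the output variance that this group explains. The Pick and Freeze method estimates it from pairs of runs in which the group is kept fixed and the other inputs are drawn again. For scalar outputs, asymptotic normality and efficiency were proved by Janon et al.\ \cite{janon} (see also \cite{klein} for a treatment through influence functions). Following Lamboni et al.\ \cite{lamboni}, Gamboa, Janon, Klein and Lagnoux \cite{GJKL} studied an index for outputs in a Hilbert space, in which variances are replaced by traces of covariance operators. Their main theorem \cite[Theorem 6.1]{GJKL} asserts asymptotic normality of an estimator built on a growing number of coordinates of the output. In its proof, inspired by \cite{fort}, four quadratic statistics are each split into a degenerate U-statistic, a linear term and a bias. These terms are bounded separately. The argument then uses the central limit theorem in $\R^4$, the central limit theorem in Hilbert space and, twice, the Delta method. A later and shorter argument for related indices \cite{GKLM} also rests on U-statistics and the Delta method, but it treats another estimator, with no growing truncation.

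Our first purpose is to give a direct proof. Truncation and empirical centering both subtract a nonnegative quantity from the denominator of the estimator, and they change the numerator by at most that quantity. Hence a single expectation controls all the errors. Our second purpose is to settle the moment hypothesis, because \cite[Theorem 6.1]{GJKL} is false as stated.\footnote{Statement numbers, and all our comments on \cite{GJKL}, refer to the arXiv version of November 2013.} It allows the fourth moment of the $l$-th coordinate to decay like $l^{-\delta'}$ for any $\delta'>1$. We prove it for $\delta'>2$. For $1<\delta'\leq 2$ we give a counterexample, and we show that the same proof applies to every model for which the conclusion holds. No result of \cite{GJKL} is used.

Section \ref{sec:motiv} recalls the original hypotheses and tests them on an example. The index and its estimator are defined in Section \ref{sec:def}. Section \ref{sec:clt} contains the theorem and its complete proof. In Section \ref{sec:nec} we check that its moment condition is necessary, and we return to the example.

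\section{Motivation}\label{sec:motiv}

Throughout, $\HH$ is a real separable Hilbert space with an orthonormal basis $(\varphi_l)_{l\geq1}$, the output $Y$ takes its values in $\HH$, $N$ is the sample size and $m=m(N)$ is the number of coordinates kept. The hypotheses of \cite[Theorem 6.1]{GJKL} are that, for some $\delta>1$ and $\delta'>1$,
\begin{align}
\E\left(\pscal{Y,\varphi_l}^2\right)&=O\bigl(l^{-(\delta+1)}\bigr),\label{h2}\\
\E\left(\pscal{Y,\varphi_l}^4\right)&=O\bigl(l^{-\delta'}\bigr),\label{h4}\\
m(N)/N^{1/(2\delta)}&\to\infty,\label{hlow}\\
m(N)/\sqrt N&\to0.\label{hup}
\end{align}
By Parseval's identity and Minkowski's inequality,
\begin{equation}\label{mink}
\E\left(\|Y\|^4\right)^{1/2}\leq\sum_{l\geq1}\E\left(\pscal{Y,\varphi_l}^4\right)^{1/2}.
\end{equation}
So \eqref{h4} gives $\E(\|Y\|^4)<\infty$ when $\delta'>2$. This fails for $\delta'=2$, even with the help of \eqref{h2}, since many coordinates may be large at the same time.

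\begin{ex}\label{ex:blocks}
Let $\HH$ be infinite dimensional. Let $K$ be a random integer with $\PP(K=k)=p_k:=c\,4^{-k^2}$ for $k\geq0$, where $c$ is a normalizing constant. Let $X_2,\varepsilon_1,\varepsilon_2,\ldots$ be uniform on $\{-1,1\}$, independent of each other and of $K$. Put $X_1=(K,(\varepsilon_l)_{l\geq1})$ and
\[
Y=f(X_1,X_2):=X_2\,p_K^{-1/4}\,2^{-K/2}\sum_{2^K\leq l<2^{K+1}}\varepsilon_l\varphi_l.
\]
For $2^k\leq l<2^{k+1}$ we have
\[
\E\left(\pscal{Y,\varphi_l}^2\right)=\sqrt c\;2^{-k^2-k},\qquad
\E\left(\pscal{Y,\varphi_l}^4\right)=4^{-k}\leq4\,l^{-2}.
\]
Hence \eqref{h2} holds for every $\delta$ and \eqref{h4} holds for every $\delta'\leq2$. However, $\|Y\|^2=p_K^{-1/2}$, so that
\[
\E\left(\|Y\|^2\right)=\sum_{k\geq0}\sqrt{p_k}<\infty,\qquad
\E\left(\|Y\|^4\right)=\sum_{k\geq0}1=\infty.
\]
\end{ex}

We shall see in Example \ref{ex:again} that the conclusion of \cite[Theorem 6.1]{GJKL} fails for this model.

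\section{Sobol indices for functional outputs}\label{sec:def}

\subsection{Definition}

Let $X_1,\ldots,X_p$ be independent, let $f$ be measurable with values in $\HH$, and let $Y=f(X_1,\ldots,X_p)$. We suppose that $\E(\|Y\|^2)<\infty$ and that $Y$ is not almost surely constant. Fix $\bu\subset\{1,\ldots,p\}$. Let $Y^{\bu}$ be the output obtained when the inputs $(X_j)_{j\notin\bu}$ are replaced by a copy independent of $(X_1,\ldots,X_p)$. It has the same law as $Y$. In particular, \eqref{h2} and \eqref{h4} hold for $Y^{\bu}$ and $Y\pm Y^{\bu}$ whenever they hold for $Y$. We write
\[
Z=Y-\E(Y),\qquad Z^{\bu}=Y^{\bu}-\E(Y),\qquad V=\E\left(\|Z\|^2\right)>0.
\]

\begin{defi}
The Sobol index of $Y$ with respect to $\bu$ is
\[
S=S^{\bu}(f):=\frac{\E\left(\pscal{Z,Z^{\bu}}\right)}{V}.
\]
\end{defi}

This is the index of \cite{GJKL}: the numerator is the trace of the cross-covariance operator of $(Y,Y^{\bu})$, and $V$ is the trace of the covariance operator of $Y$. The Cauchy--Schwarz inequality gives $|S|\leq1$. The real random variable
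\[
\psi:=\pscal{Z,Z^{\bu}}-S\,\frac{\|Z\|^2+\|Z^{\bu}\|^2}{2}
\]
therefore satisfies
\begin{equation}\label{psi}
|\psi|\leq\|Z\|^2+\|Z^{\bu}\|^2,\qquad\E(\psi)=0.
\end{equation}

\subsection{The truncated Pick and Freeze estimator}

Let $(Y_i,Y_i^{\bu})_{i\geq1}$ be independent copies of $(Y,Y^{\bu})$, and let $(\psi_i)_{i\geq1}$ be the corresponding copies of $\psi$. Denote by $P_m$ the orthogonal projection onto the span of $\varphi_1,\ldots,\varphi_m$, and put $Q_m=\mathrm{Id}-P_m$. With $M_N=\frac1{2N}\sum_{i=1}^N(Y_i+Y_i^{\bu})$, the estimator is
\begin{equation}\label{est}
S_{\bu,m,N}=\frac{\frac1N\sum_{i=1}^N\pscal{P_mY_i,P_mY_i^{\bu}}-\|P_mM_N\|^2}
{\frac1{2N}\sum_{i=1}^N\left(\|P_mY_i\|^2+\|P_mY_i^{\bu}\|^2\right)-\|P_mM_N\|^2}.
\end{equation}
We give it the value $0$ when the denominator vanishes. It is the estimator of \cite[Section 6.2]{GJKL}, where the scalar product is written by polarization.

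\begin{rmk}\label{rmk:shift}
The numerator and the denominator of \eqref{est} are the averages over $i$ of $\pscal{x_i,y_i}$ and of $(\|x_i\|^2+\|y_i\|^2)/2$, where $x_i=P_m(Y_i-M_N)$ and $y_i=P_m(Y_i^{\bu}-M_N)$. So adding a constant vector to $f$ does not change $S_{\bu,m,N}$.
\end{rmk}

\section{Asymptotic normality}\label{sec:clt}

The variance discarded by the truncation is
\[
r_m:=\E\left(\|Q_mZ\|^2\right)=\sum_{l>m}\Var\left(\pscal{Y,\varphi_l}\right).
\]

\begin{thm}\label{thm:main}
Let $m=m(N)$ satisfy $\sqrt N\,r_m\to0$. If $\E(\psi^2)<\infty$, then
\begin{equation}\label{clt}
\sqrt N\left(S_{\bu,m,N}-S\right)\overset{\mathcal L}{\underset{N\to\infty}{\longrightarrow}}\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\E(\psi^2)}{V^2},
\end{equation}
where $\mathcal N(0,0)$ is the point mass at $0$.
\end{thm}

\begin{proof}
By Remark \ref{rmk:shift} we may take $\E(Y)=0$. Since $\pscal{P_mx,P_my}=\pscal{x,y}-\pscal{Q_mx,Q_my}$, the numerator of \eqref{est} is $A_N-a_N$ and its denominator is $B_N-b_N$, where
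\begin{align*}
A_N&=\frac1N\sum_{i=1}^N\pscal{Y_i,Y_i^{\bu}},\qquad
B_N=\frac1N\sum_{i=1}^N\frac{\|Y_i\|^2+\|Y_i^{\bu}\|^2}{2},\\
a_N&=\frac1N\sum_{i=1}^N\pscal{Q_mY_i,Q_mY_i^{\bu}}+\|P_mM_N\|^2,\\
b_N&=\frac1N\sum_{i=1}^N\frac{\|Q_mY_i\|^2+\|Q_mY_i^{\bu}\|^2}{2}+\|P_mM_N\|^2.
\end{align*}
We have $|a_N|\leq b_N$, because $|\pscal{x,y}|\leq(\|x\|^2+\|y\|^2)/2$. Moreover, $M_N$ is the average of $N$ independent centered vectors, each of mean square norm at most $V$, so $\E(\|M_N\|^2)\leq V/N$. Thus
\begin{equation}\label{key}
\E(|a_N|)\leq\E(b_N)\leq r_m+\frac VN=o\bigl(N^{-1/2}\bigr).
\end{equation}
By Markov's inequality, $\sqrt Na_N$ and $\sqrt Nb_N$ tend to $0$ in probability. By the law of large numbers, $B_N-b_N\to V>0$ in probability. Finally, $A_N-SB_N=\frac1N\sum_{i=1}^N\psi_i$. So, on the event $\{B_N-b_N>0\}$, whose probability tends to $1$,
\begin{equation}\label{lin}
\begin{split}
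\sqrt N\left(S_{\bu,m,N}-S\right)
&=\frac{\sqrt N(A_N-SB_N)-\sqrt N(a_N-Sb_N)}{B_N-b_N}\\
&=\frac{N^{-1/2}\sum_{i=1}^N\psi_i+o_{\PP}(1)}{V+o_{\PP}(1)}.
\end{split}
\end{equation}
The $\psi_i$ are real, i.i.d., centered and square integrable. The classical central limit theorem and Slutsky's lemma give \eqref{clt}.
\end{proof}

Let us now go back to the hypotheses of Section \ref{sec:motiv}.

\begin{cor}\label{cor:orig}
Suppose that \eqref{h2} and \eqref{hlow} hold for some $\delta>0$. Then $\sqrt N\,r_m\to0$, and \eqref{clt} holds whenever $\E(\psi^2)<\infty$. This is the case if $\E(\|Y\|^4)<\infty$, and in particular if \eqref{h4} holds with $\delta'>2$.
\end{cor}

\begin{proof}
We have $r_m\leq\sum_{l>m}\E(\pscal{Y,\varphi_l}^2)=O(m^{-\delta})=o(N^{-1/2})$, so Theorem \ref{thm:main} applies. The last sentence follows from \eqref{psi} and \eqref{mink}.
\end{proof}

\begin{rmk}
Neither \eqref{hup} nor the restriction $\delta>1$ is needed, and the proof is unchanged if there is no truncation ($P_m=\mathrm{Id}$, $r_m=0$). Taking $\HH=\R^k$ and $m=k$, we recover the central limit theorem for vector outputs \cite[Proposition 5.2]{GJKL}, with the same variance. For $k=1$, the formula for $\sigma^2$ is that of \cite[Proposition 2.2]{janon}.
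\end{rmk}

\begin{rmk}
Studying a ratio $A/B$ through $A-SB$ is the usual treatment of ratio estimators \cite[Chapter 6]{cochran}, and it serves in \cite[Section 5.3]{GJKL} to prove a concentration inequality. Estimators computed from an approximate scalar output are studied in \cite[Section 3]{janon}. In general the approximation error is there required to have variance $o(1/N)$, and it is observed in \cite[Section 4.2]{janon} that $N^{-\beta}$ with $\beta>1/2$ suffices for an independent Gaussian noise. Here orthogonality removes the cross terms for each sample, and not only on average. This is why the first moment bound \eqref{key} is enough.
\end{rmk}

\section{About the moment condition}\label{sec:nec}

This section is not needed for Theorem \ref{thm:main}. It shows that assuming $\E(\psi^2)<\infty$ discards no valid case of the original statement.

\subsection{The condition is necessary}

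The argument is the classical converse of the central limit theorem (see e.g.\ \cite[Chapter 10]{LT}), which we write out for completeness.

\begin{proposition}\label{prop:nec}
Let $m=m(N)$ satisfy $\sqrt N\,r_m\to0$. If $\sqrt N(S_{\bu,m,N}-S)$ converges in law to a real random variable, then $\E(\psi^2)<\infty$.
\end{proposition}

\begin{proof}
The expansion \eqref{lin} was obtained without any assumption on $\E(\psi^2)$. By Slutsky's lemma, $N^{-1/2}\sum_{i=1}^N\psi_i$ therefore converges in law. Let $\chi$ be the characteristic function of the limit, and choose $t\neq0$ with $\chi(t)\neq0$. Put
\[
c_N:=\bigl|\E\bigl(e^{\mathrm it\psi/\sqrt N}\bigr)\bigr|^2=\E\left(\cos\frac{t(\psi_1-\psi_2)}{\sqrt N}\right)\in[0,1].
\]
Then $e^{-N(1-c_N)}\geq c_N^N\to|\chi(t)|^2>0$, so the sequence $N(1-c_N)$ is bounded. By Fatou's lemma,
\[
\frac{t^2}{2}\,\E\left((\psi_1-\psi_2)^2\right)\leq\liminf_{N\to\infty}N(1-c_N)<\infty.
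\]
By \eqref{psi}, $\psi_1=\E(\psi_1-\psi_2\,|\,\psi_1)$, and so $\psi_1$ is square integrable.
\end{proof}

Together with Corollary \ref{cor:orig}, this gives the exact form of \cite[Theorem 6.1]{GJKL}.

\begin{cor}
Under \eqref{h2} and \eqref{hlow}, and in particular under \eqref{h2}--\eqref{hup}, the sequence $\sqrt N(S_{\bu,m,N}-S)$ converges in law if and only if $\E(\psi^2)<\infty$. Its limit is then $\mathcal N(0,\E(\psi^2)/V^2)$.
\end{cor}

\subsection{The original hypotheses do not imply it}

\begin{ex}\label{ex:again}
Take $\bu=\{1\}$ in Example \ref{ex:blocks}, and let $X_2'$ be the copy of $X_2$ used in $Y^{\bu}$. Then $\E(Y)=0$ and $\pscal{Y,Y^{\bu}}=X_2X_2'\,p_K^{-1/2}$. Hence
\[
S=0,\qquad\psi=X_2X_2'\,p_K^{-1/2},\qquad\E(\psi^2)=\sum_{k\geq0}1=\infty.
\]
Fix any $\delta>1$, any $\delta'\in(1,2]$ and any sequence $m(N)$ satisfying \eqref{hlow} and \eqref{hup}, for instance $\delta=\delta'=2$ and $m(N)=\lceil N^{1/3}\rceil$. All of \eqref{h2}--\eqref{hup} hold, and $\sqrt N\,r_m\to0$ by Corollary \ref{cor:orig}. Yet, by Proposition \ref{prop:nec}, $\sqrt N(S_{\bu,m,N}-S)$ has no limit in law. So the threshold $\delta'>2$ in Corollary \ref{cor:orig} is sharp. The choice of basis is not to blame: thanks to the signs $\varepsilon_l$, the covariance operator of $Y$ is diagonal in $(\varphi_l)_{l\geq1}$, with positive nonincreasing eigenvalues.
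\end{ex}

\begin{rmk}
Write $w_l=\E(\pscal{Y,\varphi_l}^4)$. Part c) of the proof of \cite[Proposition 6.1]{GJKL} bounds $(\sum_{l>m}\sqrt{w_l})^2$ above by $\sum_{l>m}w_l$, whereas the inequality goes the other way. That step is repaired by assuming $\sum_l\sqrt{w_l}<\infty$. By \eqref{mink}, the statement so repaired is contained in Corollary \ref{cor:orig}.
\end{rmk}

\begin{thebibliography}{9}

\bibitem{cochran}
W.~G. Cochran.
\newblock {\em Sampling Techniques}.
\newblock Wiley, New York, third edition, 1977.

\bibitem{fort}
J.-C. Fort, T.~Klein, A.~Lagnoux, and B.~Laurent.
\newblock Estimation of the Sobol indices in a linear functional multidimensional model.
\newblock {\em Journal of Statistical Planning and Inference}, 143, 2013.

\bibitem{GJKL}
F.~Gamboa, A.~Janon, T.~Klein, and A.~Lagnoux.
\newblock Sensitivity analysis for multidimensional and functional outputs.
\newblock arXiv:1311.1797, 2013. Journal version: {\em Electronic Journal of Statistics}, 8:575--603, 2014.

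\bibitem{GKLM}
F.~Gamboa, T.~Klein, A.~Lagnoux, and L.~Moreno.
\newblock Sensitivity analysis in general metric spaces.
\newblock arXiv:2002.04465, 2020.

\bibitem{janon}
A.~Janon, T.~Klein, A.~Lagnoux, M.~Nodet, and C.~Prieur.
\newblock Asymptotic normality and efficiency of two Sobol index estimators.
\newblock arXiv:1303.6451, 2013. Journal version: {\em ESAIM: Probability and Statistics}, 18:342--364, 2014.

\bibitem{klein}
T.~Klein, A.~Lagnoux, P.~Rochet, and T.~M.~N. Nguyen.
\newblock Asymptotic efficiency for Sobol' and Cram\'er-von Mises indices under two designs of experiments.
\newblock arXiv:2407.15468, 2024.

\bibitem{lamboni}
M.~Lamboni, H.~Monod, and D.~Makowski.
\newblock Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models.
\newblock {\em Reliability Engineering \& System Safety}, 96(4):450--459, 2011.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
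\newblock {\em Probability in Banach Spaces. Isoperimetry and Processes}.
\newblock Springer, Berlin, 1991.

\bibitem{sobol}
I.~M. Sobol.
\newblock Sensitivity estimates for nonlinear mathematical models.
\newblock {\em Math. Modeling Comput. Experiment}, 1(4):407--414, 1993.

\end{thebibliography}

\end{document}
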